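# A SHARP HIGH-DIMENSIONAL THRESHOLD FOR THE APPROXIMATION-PROJECTION ALGORITHM IN TENSOR-PRODUCT SHIFT-INVARIANT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case convergence rate of the approximation-projection algorithm for non-uniform average sampling is studied in the $d$-fold tensor power of a univariate, multiply generated shift-invariant space. The generators are real, their shifts form a $p$-frame, and they lie with their derivatives in $W(L^1)$. The projector is the orthogonal one. Let $\sigma$ be the $L^2$ Bernstein constant of the tensor power, and consider all partitions of unity and averaging functions supported in balls of radii $u/\sigma$ and $v/\sigma$ about the sampling points. As $d\to\infty$, the worst rate tends to $e^{u+v}-1$ for nonnegative averages and to $e^u\cosh v-1$ for nonnegative even averages, whatever the generators and $p$. Two-sided bounds are obtained for signed averages. The same limits hold in $L^2$ for band-limited functions with spectrum in a ball or a cube. In particular, for arbitrary partitions, the constant $\log 2$ of Gröchenig and of Adcock, Gataric and Hansen is the best dimension-free constant for this iteration.

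*Key words and phrases.* Irregular sampling, average sampling, $p$-frame, Bernstein inequality, spectral radius.

## 1. Introduction

A function $f$ in a shift-invariant space on $\mathbb R^d$ can often be recovered from local averages $g_j(f)$ taken near irregularly placed points $x_j$. The approximation-projection (A-P) algorithm does this by repeating two steps. It spreads the data with a partition of unity, forming $Af=\sum_j g_j(f)\beta_j$, and then applies a projector $P$ onto the space:

$$f_1=PAf,\qquad f_{n+1}=f_n+PA(f-f_n).\tag{1.1}$$

The method goes back to Feichtinger and Gröchenig [12] for band-limited functions. It was carried over to shift-invariant spaces in [3, 4] and to average sampling in [2].

Aldroubi, Sun and Tang [6] treated spaces with several generators $\phi_i$ whose shifts form a $p$-frame. Suppose that each $\beta_j$ is supported within distance $\gamma$ of $x_j$, and that the averaging functions are supported in $x_j+[-a,a]^d$ and have $L^1$-norm at most $M$. Theorem 3.5 of [6] bounds the convergence rate by

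$$3^dB\,\|P\|\,\big(\gamma+M(6^d+1)a\big)\max_i\big\||\nabla\phi_i|\big\|_{W(L^1)},\tag{1.2}$$

where $B$ is the stability constant of the generators. For $p=2$, the product of $B$ and the last factor is at least the best constant $\sigma$ in the Bernstein inequality $\|\nabla f\|_2\le\sigma\|f\|_2$. Thus (1.2) guarantees convergence only if $\sigma\gamma<3^{-d}$ and $M\sigma a<18^{-d}$. We ask how large $\gamma$ and $a$ can really be.

### 1.1. The constant log 2

More is known for ideal samples of band-limited functions. For a cubic spectrum, Gröchenig [14] obtained a density condition containing the constant $\log 2$. Adcock, Gataric and Hansen [1, proof of Theorem 1.2] improved its dependence on $d$. If the spectrum lies in the ball of radius $\sigma$ about the origin, their argument gives

$$\|f-Af\|_2\le(e^{\sigma\gamma}-1)\|f\|_2,\tag{1.3}$$

so that (1.1) converges when $\sigma\gamma<\log 2$.

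One might expect this constant to be an artifact of the proof. It comes from summing a Taylor series, as does the constant $(\log 2)/\pi$ of Duffin and Eachus [11], which Kadec [15] replaced by $1/4$. Moreover, by Beurling's theorem [10], the samples are stable in every dimension as long as $\sigma\gamma<\pi/2$.

Among related results, Bailey [8] compared two sufficient conditions for perturbations of exponential frames as $d\to\infty$, and Sun and Zhou [20] studied even averaging functions on the line. Bernstein constants of shift-invariant spaces have been used to obtain sufficient gap conditions in one variable [7] and on planar Cartesian grids [13]. We know of no earlier lower bound matching (1.3).

In this paper we show that $\log 2$ is the true high-dimensional threshold of (1.1), and that it is not special to band-limited functions. Take any real univariate generators that satisfy the hypotheses behind (1.2), form the $d$-fold tensor power, and let $P$ be the orthogonal projector. From now on $a$ denotes the Euclidean radius of the averaging functions. With $u=\sigma\gamma$ and $v=\sigma a$ fixed, the worst rate over all partitions and all nonnegative averages satisfies

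$$\text{worst rate}\ \longrightarrow\ e^{u+v}-1\qquad(d\to\infty).$$

The exponentially small radii in (1.2) can therefore be enlarged to $\sigma(\gamma+a)=\log2-o(1)$, and no further.

The main work is the lower bound. The idea is that a product $f\otimes\cdots\otimes f$ with a nearly extremal factor grows like $e^{\sigma s}$ along its gradient, at most points of its $L^2$ mass. This suggests that $I-PA$ can have a large norm. But the operator is not normal, and divergence requires a large spectral radius. We obtain an eigenvalue by making $PA$ nearly Hermitian on a space of symmetric tensors, whose dimension is only polynomial in $d$.

Section 2 fixes the notation. The upper bound is stated in Section 3.1, the examples in Section 3.2, and the resulting rates in Section 3.3. Band-limited functions are treated in Section 3.4. Section 4 contains the proofs.

## 2. Notations and preliminaries

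We write $|\cdot|$ for the Euclidean norm of vectors and tensors, $B_\rho(x)$ for the closed ball, and $\|\nu\|$ for the total variation of a measure. The amalgam space $W(L^p)$ is normed by the $\ell^p$-norm of the sequence $(\operatorname{ess\,sup}_{k+[0,1]^d}|f|)_{k\in\mathbb Z^d}$. Its subspace of continuous functions is $W_0(L^p)$.

### 2.1. Shift-invariant spaces

For $\Phi=(\phi_1,\dots,\phi_r)$ on $\mathbb R$, let $V^p(\Phi)$ consist of the sums $\sum_{i,k}c_{ik}\phi_i(\cdot-k)$ with complex $\ell^p$ coefficients. Throughout, we assume:

- **(G1)** The $\phi_i\in W_0(L^1)$ are real, not all zero, and locally absolutely continuous, with $\phi_i'\in W(L^1)$.
- **(G2)** Their integer shifts form a $p$-frame for $V^p(\Phi)$ for $1\le p\le\infty$. That is, $\|f\|_p$ is equivalent on $V^p(\Phi)$ to the $\ell^p$-norm of $(\langle f,\phi_i(\cdot-k)\rangle)_{i,k}$.

We use the following facts from [5], in the form given in [6, Section 2.1 and Remark 3.1]. The space $V^p(\Phi)$ is closed in $L^p$, and the norms of $L^p$ and $W(L^p)$ are equivalent on it. There are functions $\tilde\phi_i\in W_0(L^1)\cap V^2(\Phi)$ such that, for all $p$ and all $f\in V^p(\Phi)$,

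$$f=\sum_{i,k}\langle f,\tilde\phi_i(\cdot-k)\rangle\phi_i(\cdot-k)=\sum_{i,k}\langle f,\phi_i(\cdot-k)\rangle\tilde\phi_i(\cdot-k).\tag{2.1}$$

Let $V_d^p$ be the space on $\mathbb R^d$ generated by the $r^d$ tensor products of the $\phi_i$. The tensor products of the $\tilde\phi_i$ give (2.1) for $V_d^p$, so the same facts hold there. The first sum in (2.1) defines a bounded projector $P:L^p\to V_d^p$ for every $p$. This is the universal projector of [6], and it is orthogonal when $p=2$.

The space $V_d^2$ is the Hilbert tensor power of $V^2(\Phi)$. Put

$$\kappa=\sup_{0\ne f\in V^2(\Phi)}\frac{\|f'\|_2}{\|f\|_2}\in(0,\infty),\qquad \sigma=\kappa\sqrt d.$$

Then $\sigma$ is the Bernstein constant of $V_d^2$. For example, $\kappa=\sqrt{12}$ for linear splines.

### 2.2. Sampling schemes

**Definition 2.1.** Let $\gamma>0$ and $a\ge0$. A $(\gamma,a)$-*scheme* consists of

1. a separated set $\{x_j\}\subset\mathbb R^d$;
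2. measurable functions $\beta_j\ge0$ with $\operatorname{supp}\beta_j\subset B_\gamma(x_j)$ and $\sum_j\beta_j=1$;
3. complex measures $\nu_j$ on $B_a(0)$, of total mass one, with $\sup_j\|\nu_j\|<\infty$.

Its samples are $g_j(f)=\int f(x_j+s)\,d\nu_j(s)$, and $Af=\sum_jg_j(f)\beta_j$.

The averages in [6] correspond to $d\nu_j(s)=\overline{\psi_{x_j}(x_j+s)}\,ds$, and $a=0$ gives ideal samples. If $\|\nu_j\|\le M$ for all $j$, then

$$Af(x)=\int f(x+t)\,d\mu_x(t),\tag{2.2}$$

where $\mu_x$ is the convex combination, with weights $\beta_j(x)$, of the translates of $\nu_j$ by $x_j-x$. The measure $\mu_x$ has mass one, variation at most $M$, and support in $B_{\gamma+a}(0)$. In particular, $A:V_d^p\to L^p$ is bounded.

The error in (1.1) is $f-f_n=(I-PA)^nf$. The *rate* $\alpha_p$ of a scheme is the spectral radius of $I-PA$ on $V_d^p$. If $\alpha_p<1$, then (1.1) converges geometrically for every $f$, and so does its version for noisy data in [6, Section 3.2]. If $\alpha_p>1$, the uniform boundedness principle gives an $f\in V_d^p$ whose iterates are unbounded.

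## 3. Main Results

### 3.1. An upper bound for the rate

For a given scheme, let

$$m_l=\sup_j\Big|\int s^{\otimes l}\,d\nu_j(s)\Big|\quad(l\ge1),\qquad m_0=1.$$

**Theorem 3.1.** *There is a nondecreasing function $\eta$, depending only on $\Phi$, with $\eta(\rho)\to0$ as $\rho\to0$, for which the following holds. For every $d$ and every $(\gamma,a)$-scheme with $\|\nu_j\|\le M$, the rate $\alpha=\alpha_p$ is independent of $p\in[1,\infty]$. With $\rho=\gamma+a$,*

$$\alpha\le\|I-PA\|_{V_d^2\to V_d^2}\le e^{\sigma\gamma}\sum_{l\ge0}\frac{\sigma^lm_l}{l!}-1+Me^{\sigma\rho}\big(e^{\eta(\rho)\rho\sqrt d}-1\big).\tag{3.1}$$

If $M$ and $\sigma\rho$ stay bounded, then $\rho\to0$ as $d\to\infty$, and the last term tends to zero. Only one derivative of $\Phi$ is needed, although the main term is a full exponential series.

### 3.2. Schemes that attain the bound

**Theorem 3.2.** *Let $u>0$, $v\ge0$ and $0\le c\le u$. Let $\nu$ be a finitely supported real measure on $[-v,v]$ of total mass one, and let $\varepsilon>0$. For every sufficiently large $d$ there is a periodic $(u/\sigma,v/\sigma)$-scheme for which $PA$ has an eigenvalue $\lambda$ on $V_d^\infty$ with*

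$$\Big|\lambda-e^c\int e^s\,d\nu(s)\Big|<\varepsilon.$$

*In particular, $\alpha\ge|\lambda-1|$. The scheme has the following properties.*

*(i) The $\beta_j$ are the indicator functions of the cells of a cubic grid. If $c=0$, the $x_j$ are the centers of the cells, so the partition is the Voronoi partition.*

*(ii) The $\nu_j$ are real and satisfy $\|\nu_j\|\le\|\nu\|$. They are nonnegative if $\nu$ is, and even if $\nu$ is. If $v>0$, they have smooth densities.*

*(iii) The samples are stable: $\|(g_j(f))_j\|_{\ell^p}$ is equivalent to $\|f\|_p$ on $V_d^p$, for $1\le p\le\infty$.*

By (iii), any divergence in these examples is due to the algorithm and not to a lack of information in the data.

### 3.3. Convergence rate and threshold

For $u>0$ and $v\ge0$, let $R_d^+(u,v)$ be the supremum of $\alpha$ over all $(u/\sigma,v/\sigma)$-schemes with nonnegative $\nu_j$. Define $R_d^{\rm ev}(u,v)$ in the same way for nonnegative even $\nu_j$, and $R_d^M(u,v)$ for $\|\nu_j\|\le M$, where $M\ge1$.

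**Theorem 3.3.** *For every $\Phi$ satisfying (G1) and (G2),*

$$\lim_{d\to\infty}R_d^+(u,v)=e^{u+v}-1,\qquad \lim_{d\to\infty}R_d^{\rm ev}(u,v)=e^u\cosh v-1,\tag{3.2}$$

*and*

$$e^u(\cosh v+M\sinh v)-1\le\liminf_{d\to\infty}R_d^M(u,v)\le\limsup_{d\to\infty}R_d^M(u,v)\le e^u\big(1+M(e^v-1)\big)-1.\tag{3.3}$$

Thus, if $u+v<\log2$ and $d$ is large, (1.1) converges in every $L^p$ for every scheme with nonnegative averages. If $u+v>\log 2$ and $d$ is large, there is such a scheme, with stable samples, for which (1.1) fails in every $L^p$. For even averages the dividing curve is $e^u\cosh v=2$.

Taking $c=0$ in Theorem 3.2 shows that averaging alone can cause divergence, even on a regular lattice with its Voronoi partition. This occurs as soon as $v>\log 2$, or $v>\log(2+\sqrt3)$ for even averages.

**Remark 3.1.** For signed averages, (3.3) does not determine the limit when $M>1$ and $v>0$. As $u\to0$, it places the critical value of $v$ between

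$$\log\Big(1+\frac1M\Big)\quad\text{and}\quad\log\frac{2+\sqrt{M^2+3}}{M+1}.$$

These two numbers coincide at $M=1$, and both are asymptotic to $1/M$ as $M\to\infty$. Hence the factor $M$ in (1.2) is necessary.

**Remark 3.2.** For nonnegative averages supported in cubes $x_j+[-a',a']^d$, as in [6], Theorem 3.3 applies with $v=\kappa da'$. In the examples with $v>0$, the supports lie in cubes of side $O(1/d)$, by (4.6) below. So $1/d$ is the optimal order of $a'$.

**Remark 3.3.** The generators must be real in (3.2). Replace $\Phi$ by $e^{i\omega x}\Phi$ with $\omega>0$. The new univariate Bernstein constant is at least $\omega$. By (4.2) and the inequality $|e^{i\theta}-1|\le|\theta|$, the worst rate for ideal samples is then at most $u+e^{u\kappa/\omega}-1+o(1)$. For any fixed $u<1$, this is less than one when $\omega$ and $d$ are large.

### 3.4. Band-limited functions

Let $PW_\Omega$ be the space of $L^2$ functions that are superpositions of the exponentials $e^{i\xi\cdot x}$, $\xi\in\Omega$. Let $P$ be the orthogonal projector onto it. In this subsection $\sigma$ denotes the radius in (3.4).

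**Theorem 3.4.** *For each $d$, let $\Omega\subset\mathbb R^d$ be a compact set with*

$$[-\sigma/\sqrt d,\ \sigma/\sqrt d\,]^d\subset\Omega\subset B_\sigma(0).\tag{3.4}$$

*Then Theorems 3.1–3.3 hold for $PW_\Omega$ and $p=2$, with $\eta=0$, and with $\lambda$ a point of the spectrum of $PA$ on $PW_\Omega$.*

In particular, for ideal samples and arbitrary partitions, the bound (1.3) is asymptotically attained by the spectral radius, both for balls and for cubes. In high dimensions the A-P algorithm can therefore diverge in the range $\log2<\sigma\gamma<\pi/2$, where Beurling's theorem guarantees stability.

**Remark 3.4.** The lower bounds are asymptotic in $d$ and concern the iteration (1.1). We do not determine the threshold in a fixed dimension, for damped or accelerated iterations, or for ideal samples combined with the Voronoi partition.

## 4. Proofs

### 4.1. Proof of Theorem 3.1

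We need Wiener's lemma in the following form [9, 19]. Call a matrix $(T_{kk'})_{k,k'\in\mathbb Z^d}$ *convolution-dominated* if $|T_{kk'}|\le h(k-k')$ for some $h\in\ell^1$. If such a matrix is invertible on $\ell^2$, then its inverse is convolution-dominated. The same holds for entries that are square blocks of a fixed size, as one sees by interlacing the block index with one coordinate of $k$.

**Lemma 4.1.** *The rate $\alpha_p$ is independent of $p$.*

*Proof.* Write $P=\mathcal D\mathcal C$, where $\mathcal C$ takes inner products with the shifted dual generators and $\mathcal D:\ell^p\to V_d^p$ is the synthesis operator. On $V_d^p$ we have $I-PA=\mathcal D\,\mathcal C(I-A)$. Hence $\alpha_p$ is the spectral radius on $\ell^p$ of the matrix $\mathbf T=\mathcal C(I-A)\mathcal D$.

Let $\phi$ be one of the generators of $V_d^p$. By (2.2),

$$|(I-A)\phi(\cdot-k)|\le(1+M)\phi^*(\cdot-k),\qquad \phi^*(x)=\sup_{B_\rho(x)}|\phi|,$$

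and $\phi^*\in W(L^1)$. So $\mathbf T$ is convolution-dominated. By Wiener's lemma, its spectrum on $\ell^p$ is contained in its spectrum on $\ell^2$. Thus $\alpha_p\le\alpha_2$ for all $p$.

Now let $p'$ be the exponent conjugate to $p$. The Riesz–Thorin theorem, applied to the powers of $\mathbf T$, gives $\alpha_2^2\le\alpha_p\alpha_{p'}\le\alpha_p\alpha_2$. Hence $\alpha_p=\alpha_2$. □

The next lemma takes the place of the Taylor expansion in [1]. We denote the coordinates of $x$ by $x^{(i)}$. For $S\subset\{1,\dots,d\}$, we write $t^S=\prod_{i\in S}t^{(i)}$ and $\partial_S=\prod_{i\in S}\partial_i$.

**Lemma 4.2.** *There is a function $\eta$ as in Theorem 3.1 with the following property. If $F$ is a finite sum of tensor products of elements of $V^2(\Phi)$, then for almost every $x$ and all $|t|\le\rho$,*

$$\Big|F(x+t)-\sum_St^S\partial_SF(x)\Big|\le\mathcal E(x),\qquad \|\mathcal E\|_2\le e^{\sigma\rho}\big(e^{\eta(\rho)\rho\sqrt d}-1\big)\|F\|_2.\tag{4.1}$$

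*Moreover,*

$$\Big\|\sup_{|t|\le\rho}|F(\cdot+t)-F|\Big\|_2\le\big(e^{(\kappa+\eta(\rho))\rho\sqrt d}-1\big)\|F\|_2.\tag{4.2}$$

*Proof.* First let $d=1$. We consider only those $x$ for which every $\phi_i$ is differentiable at every point of $x+\mathbb Z$. Put

$$\omega_i(x)=\sup_{0<|t|\le\rho}\Big|\frac{\phi_i(x+t)-\phi_i(x)}t-\phi_i'(x)\Big|.$$

This is at most $2\operatorname{ess\,sup}_{B_\rho(x)}|\phi_i'|$, which belongs to $W(L^1)$, and it decreases to zero as $\rho\to0$. Hence $s_\rho=\sup_x\sum_{i,k}\omega_i(x-k)$ is finite and nondecreasing in $\rho$. By dominated convergence, $\sum_i\|\omega_i\|_1\to0$.

For $f\in V^2(\Phi)$, let $c_{ik}=\langle f,\tilde\phi_i(\cdot-k)\rangle$, so that $\|c\|_{\ell^2}\le C_0\|f\|_2$. Define

$$\delta_xf=f(x),\qquad \delta_x'f=\sum_{i,k}c_{ik}\phi_i'(x-k),\qquad \Lambda_xf=\Big(\sqrt{s_\rho\,\omega_i(x-k)}\;c_{ik}\Big)_{i,k}\in\ell^2.$$

The Cauchy–Schwarz inequality gives $|f(x+t)-f(x)-t\delta'_xf|\le|t|\,\|\Lambda_xf\|$ for $|t|\le\rho$. Therefore

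$$\delta_{x+t}=\delta_x+t\delta_x'+t\,\ell_{x,t}\Lambda_x\tag{4.3}$$

for some functional $\ell_{x,t}$ on $\ell^2$ of norm at most one. Viewed as maps from $V^2(\Phi)$ to square-integrable functions of $x$, the operators $\delta$, $\delta'$ and $\Lambda$ have norms at most $1$, $\kappa$ and

$$\eta(\rho):=C_0\Big(s_\rho\sum_i\|\omega_i\|_1\Big)^{1/2}.$$

Now let $d$ be arbitrary. For disjoint $S,T\subset\{1,\dots,d\}$, let $F_{S,T}(x)$ be obtained from $F$ by applying $\delta'$ in the variables of $S$, $\Lambda$ in those of $T$, and $\delta$ in the others. Then $F_{S,\emptyset}=\partial_SF$ almost everywhere. Since norms of Hilbert space operators multiply under tensor products,

$$\|F_{S,T}\|_2\le\kappa^{|S|}\eta(\rho)^{|T|}\|F\|_2.\tag{4.4}$$

Apply (4.3) in every variable and expand. The terms with $T=\emptyset$ give $\sum_St^S\partial_SF(x)$. Each other term has modulus at most $|t^St^T|\,\|F_{S,T}(x)\|$.

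There are at most $d^{k+l}/(k!\,l!)$ pairs with $|S|=k$ and $|T|=l$. Over these pairs, $\sum|t^St^T|^2\le\rho^{2(k+l)}/(k!\,l!)$. By Cauchy–Schwarz, their total contribution is at most

$$\frac{\rho^{k+l}}{\sqrt{k!\,l!}}\Big(\sum_{|S|=k,\,|T|=l}\|F_{S,T}(x)\|^2\Big)^{1/2}.$$

This does not depend on $t$. By (4.4), its $L^2$-norm is at most

$$\frac{(\sigma\rho)^k\,(\eta(\rho)\rho\sqrt d)^l}{k!\,l!}\,\|F\|_2.$$

Summing over $k\ge0$ and $l\ge1$ proves (4.1). Summing over $(k,l)\neq(0,0)$ proves (4.2). □

*Proof of Theorem 3.1.* The binomial expansion of $(x_j-x+s)^{\otimes k}$ shows that

$$\Big|\int t^{\otimes k}\,d\mu_x(t)\Big|\le n_k:=\sum_{l=0}^k\binom kl\gamma^{k-l}m_l.\tag{4.5}$$

For $|S|=k$, the number $\int t^Sd\mu_x$ occurs $k!$ times as an entry of this tensor. Hence $\sum_{|S|=k}|\int t^Sd\mu_x|^2\le n_k^2/k!$.

For $F$ as in Lemma 4.2, formulas (2.2) and (4.1) now give

$$|AF(x)-F(x)|\le\sum_{k\ge1}\frac{n_k}{\sqrt{k!}}\Big(\sum_{|S|=k}|\partial_SF(x)|^2\Big)^{1/2}+M\mathcal E(x).$$

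By (4.4), the $k$-th term has $L^2$-norm at most $n_k\sigma^k\|F\|_2/k!$. Also,

$$\sum_{k\ge1}\frac{n_k\sigma^k}{k!}=e^{\sigma\gamma}\sum_{l\ge0}\frac{\sigma^lm_l}{l!}-1.$$

Such functions $F$ are dense in $V_d^2$, and $P$ is orthogonal. This proves the norm estimate in (3.1), and Lemma 4.1 completes the proof. □

### 4.2. Proof of Theorem 3.2

We first work with periodic functions. Let $L>0$, and let $H\neq\{0\}$ be a finite-dimensional complex space of Lipschitz functions on $\mathbb R$ that is closed under conjugation. We assume that its elements are all $L$-periodic, or all satisfy $h(x+L)=-h(x)$.

Until the end of the proof of Lemma 4.7, inner products are taken over $[0,L]$ or $[0,L]^d$. Square-integrable functions on these sets are extended by the same periodicity rule in each variable. Put

$$\kappa_H=\max_{0\ne h\in H}\|h'\|/\|h\|,\qquad H_d=H^{\otimes d}.$$

Let $\Pi_1$ and $\Pi=\Pi_1^{\otimes d}$ be the orthogonal projectors onto $H$ and $H_d$.

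**Proposition 4.3.** *Let $0<\kappa'<\kappa_H$. For all large $d$ there are continuous $L\mathbb Z^d$-periodic maps $\chi_d:\mathbb R^d\to[0,1]$ and $\zeta_d:\mathbb R^d\to\mathbb R^d$, with $|\zeta_d|\le1/(\kappa'\sqrt d)$, having the following property. Let $\mu$ be a finitely supported real measure on $\mathbb R$ of total mass one, and put*

$$\mathcal B_dF(x)=(1-\chi_d(x))F(x)+\chi_d(x)\int F(x+s\zeta_d(x))\,d\mu(s).$$

*Then $\Pi\mathcal B_d$ has an eigenvalue $\lambda_d$ on $H_d$ such that $\lambda_d\to\int e^sd\mu(s)$ as $d\to\infty$.*

The proof needs three lemmas. The first selects a nearly extremal function $f$, together with a weight $q$ that distinguishes $f$ from the other directions in $H$.

**Lemma 4.4.** *There are a real unit vector $f\in H$, a smooth real $L$-periodic function $b$, and a continuous real $L$-periodic function $q$ such that*

$$\langle bf',f\rangle=1,\qquad \|bf\|<1/\kappa',\qquad \langle qf,f\rangle=0,$$

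*and $\langle qh,h\rangle\ge\|h-\langle h,f\rangle f\|^2$ for all $h\in H$.*

*Proof.* Choose a real unit vector $f_0\in H$ with $\|f_0'\|=\kappa_H$. Since $f_0'=0$ almost everywhere on $\{f_0=0\}$, the function $f_0'$ is an $L^2$-limit of products $b_0f_0$ with $b_0$ smooth, real and periodic. So we can choose $b_0$ with

$$2\langle b_0f_0',f_0\rangle-\|b_0f_0\|^2=\|f_0'\|^2-\|f_0'-b_0f_0\|^2>\kappa'^2.$$

Put $w_0=-b_0'-b_0^2$. Integration by parts gives $2\langle b_0h',h\rangle-\|b_0h\|^2=\langle w_0h,h\rangle$ for real $h\in H$. Hence the largest eigenvalue of the Hermitian operator $\Pi_1w_0$ on $H$ exceeds $\kappa'^2$. Let $H_0$ be its eigenspace.

Pick a point $x_0$ at which some element of $H_0$ is nonzero. Let $g\geq0$ be a continuous periodic bump of integral one, concentrated near $x_0$. On $H_0$, the form $\langle gh,h\rangle$ is close to the rank-one form $|h(x_0)|^2$. So its largest eigenvalue is simple.

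Put $w=w_0+\epsilon g$. By first-order perturbation theory [17, Chapter II], the largest eigenvalue $\lambda_*$ of $\Pi_1w$ is simple for small $\epsilon>0$. The corresponding unit eigenvector $f$ may be taken real, and $\langle w_0f,f\rangle>\kappa'^2$ if $\epsilon$ is small. The function $q=C(\lambda_*-w)$ has the required properties when $C$ is large.

Finally,

$$2\langle b_0f',f\rangle>\kappa'^2+\|b_0f\|^2\ge2\kappa'\|b_0f\|,$$

so we may take $b=b_0/\langle b_0f',f\rangle$. □

For an operator $K$ acting on functions of one variable, let $K_i$ be its action in the $i$-th variable, and put $K^\sharp=d^{-1}\sum_iK_i$. We identify a function with the operator of multiplication by it. Part (ii) of the next lemma counts the tensor factors orthogonal to $f$, a device familiar from mean-field limits for bosons [18].

**Lemma 4.5.** *(i) If $g$ is real, continuous and $L$-periodic, then $\|[g^\sharp,\Pi]\|\le\|g\|_\infty d^{-1/2}$.*

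*(ii) If $J$ is an operator on $H$ with $\langle Jf,f\rangle=0$, then*

$$\|J^\sharp G\|\le2\|J\|\big(\langle q^\sharp G,G\rangle+d^{-1}\|G\|^2\big)^{1/2},\qquad G\in H_d.$$

*Proof.* (i) For $F\in H_d$, the function $(I-\Pi)g_iF$ lies in the tensor product that has $H^\perp$ in position $i$ and $H$ elsewhere. These $d$ functions are orthogonal. Hence $\|(I-\Pi)g^\sharp\Pi\|\le\|g\|_\infty d^{-1/2}$. Since $g^\sharp$ is self-adjoint, the commutator has the same norm.

(ii) Let $Z$ be the orthogonal projector of $H$ onto $f^\perp$, and put $y=d^{-1}\sum_i\|Z_iG\|$. Lemma 4.4 gives $\|Z_iG\|^2\le\langle q_iG,G\rangle$, and so $y^2\le\langle q^\sharp G,G\rangle$.

Write $J=JZ+J'$, where $J'=J(I-Z)$. Clearly $\|(JZ)^\sharp G\|\le\|J\|y$. The hypothesis says that $J'=ZJ'$. For $i\ne j$, it follows that

$$|\langle J_i'G,J_j'G\rangle|=|\langle J_i'Z_jG,J_j'Z_iG\rangle|\le\|J\|^2\|Z_iG\|\|Z_jG\|.$$

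Adding the diagonal terms, we get $\|(J')^\sharp G\|^2\le\|J\|^2(y^2+d^{-1}\|G\|^2)$. The two estimates prove (ii). □

The third lemma says that a perturbation of a Hermitian matrix cannot remove its top eigenvalue if the perturbation is small compared with the reciprocal of the logarithm of the dimension. Results of this kind are due to Kahan [16]. We include a short proof of the version we need.

**Lemma 4.6.** *Let $Y\ne0$ be a positive semidefinite $N\times N$ matrix, let $n\ge1$ be an integer, and suppose that $\|E\|\le\|Y\|/(3nN^{1/n})$. Then $Y+E$ has an eigenvalue of modulus at least $(2N)^{-1/n}\|Y\|$. Every eigenvalue of $Y+E$ lies within $\|E\|$ of the interval $[0,\|Y\|]$.*

*Proof.* In the Schatten $n$-norm we have $\|E\|_n\le N^{1/n}\|E\|\le\|Y\|_n/(3n)$. Expand $(Y+E)^n$ and apply Hölder's inequality to each term:

$$|\operatorname{tr}(Y+E)^n-\operatorname{tr}Y^n|\le(\|Y\|_n+\|E\|_n)^n-\|Y\|_n^n\le(e^{1/3}-1)\operatorname{tr}Y^n\le\tfrac12\operatorname{tr}Y^n.$$

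Thus $|\operatorname{tr}(Y+E)^n|\ge\frac12\|Y\|^n$, which proves the first claim. For the second, note that a unit eigenvector $G$ has eigenvalue $\langle YG,G\rangle+\langle EG,G\rangle$. □

*Proof of Proposition 4.3.* Take $f$, $b$ and $q$ from Lemma 4.4. Put $z=\|bf\|^2$ and $\delta=d^{-1/4}$. Fix a smooth function $\theta:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Define

$$\chi=\chi_d=\theta\big(q^\sharp/\delta\big)\,\theta\big((b^2-z)^\sharp/\delta\big),\qquad \zeta(x)=\frac1d\big(b(x^{(1)}),\dots,b(x^{(d)})\big).\tag{4.6}$$

On the support of $\chi$ we have $|\zeta|^2\le(z+\delta)/d$. This is at most $1/(\kappa'^2d)$ for large $d$. Set $\zeta_d=\zeta/\max(1,\kappa'\sqrt d\,|\zeta|)$. Then $\zeta_d=\zeta$ on the support of $\chi$, so we may compute $\mathcal B_d$ with $\zeta$.

All constants below are independent of $d$, and $O(\cdot)$ refers to the operator norm when applied to operators.

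*Step 1: the cutoff.* For self-adjoint $g^\sharp$ and real $t$, we have $\|[e^{itg^\sharp},\Pi]\|\le|t|\,\|[g^\sharp,\Pi]\|$. Fourier inversion for $\theta$ and Lemma 4.5(i) therefore give

$$\|[\chi,\Pi]\|=O(d^{-1/2}/\delta)=O(\delta).\tag{4.7}$$

Let $Y$ be the restriction of $\Pi\chi$ to $H_d$, so that $0\le Y\le I$. Under the product probability measure $|f^{\otimes d}|^2dx$ on $[0,L]^d$, the functions $q^\sharp$ and $(b^2-z)^\sharp$ have mean zero and variance $O(1/d)$. By Chebyshev's inequality,

$$\langle Yf^{\otimes d},f^{\otimes d}\rangle=1-O(d^{-1}\delta^{-2})\longrightarrow1.\tag{4.8}$$

*Step 2: the derivative along $\zeta$.* Define $Kh=\Pi_1(bh')$ on $H$, and put $J=K^*-I$. Then $\langle Jf,f\rangle=0$.

If $F\in H_d$ is a unit vector, (4.7) gives $\|YF-\chi F\|=O(\delta)$. The function $q^\sharp$ is bounded by $\|q\|_\infty$ everywhere, and by $\delta$ on the support of $\chi$. Hence $\langle q^\sharp YF,YF\rangle=O(\delta)$.

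Lemma 4.5(ii) now yields $J^\sharp Y=O(\delta^{1/2})$. Taking adjoints, we get $Y(K^\sharp-I)=O(\delta^{1/2})$. Since $\|K^\sharp\|\le\|K\|$ and

$$e^{sK^\sharp}-e^sI=(K^\sharp-I)\int_0^se^{s-t}e^{tK^\sharp}dt,$$

it follows that, for each fixed real $s$,

$$Ye^{sK^\sharp}=e^sY+O(\delta^{1/2}).\tag{4.9}$$

*Step 3: finite displacements.* Put $U_\epsilon h(x)=h(x+\epsilon b(x))$. For small $\epsilon$, the map $x\mapsto x+\epsilon b(x)$ is a diffeomorphism that commutes with translation by $L$. So $U_\epsilon$ has norm $1+O(|\epsilon|)$ on $L^2([0,L])$. For $h,k\in H$,

$$\langle U_\epsilon h-h,k\rangle=\int_0^\epsilon\!\int_0^Lh'(x+tb(x))\,b(x)\overline{k(x)}\,dx\,dt.$$

Substitute $y=x+tb(x)$ in the inner integral. Because $b\bar k$ is Lipschitz and $h'$ is bounded, the inner integral equals $\langle bh',k\rangle+O(|t|)$. Thus $\Pi_1U_\epsilon=e^{\epsilon K}+O(\epsilon^2)$ on $H$.

The operator $\mathbf U_sF(x)=F(x+s\zeta(x))$ is the $d$-th tensor power of $U_{s/d}$, so its norm is $O(1)$. Replacing the $d$ factors one at a time, we obtain

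$$\Pi\mathbf U_s=(\Pi_1U_{s/d})^{\otimes d}=e^{sK^\sharp}+O(1/d)\quad\text{on }H_d.$$

Together with (4.7) and (4.9), this gives

$$\Pi\chi\mathbf U_s=Y\Pi\mathbf U_s+O(\delta)=e^sY+O(\delta^{1/2})\quad\text{on }H_d.$$

Put $m=\int e^sd\mu(s)$. Integrating against $\mu$, we conclude that on $H_d$

$$\Pi\mathcal B_d=I+(m-1)Y+E,\qquad\|E\|=O(d^{-1/8}).\tag{4.10}$$

*Step 4: the eigenvalue.* The operators $\Pi\mathcal B_d$ and $Y$ commute with permutations of the variables. So we may restrict (4.10) to the symmetric tensors in $H_d$. This subspace has dimension $N\le(d+1)^{\dim H}$ and contains $f^{\otimes d}$. By (4.8), the norm of $Y$ on it tends to one.

If $m=1$, the conclusion follows at once from (4.10). Otherwise, apply Lemma 4.6 to $Y+E/(m-1)$ with $n=\lceil d^{1/16}\rceil$. This is possible for large $d$, since $N^{1/n}\to1$ and $n\|E\|\to0$. We obtain an eigenvalue of modulus at least $1-o(1)$ whose distance from $[0,1]$ tends to zero. This eigenvalue tends to one, and the corresponding eigenvalue of $\Pi\mathcal B_d$ tends to $m$. □

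We next replace $\mathcal B_d$ by a sampling scheme, keeping $d$ fixed.

**Lemma 4.7.** *Let $u,v,c,\nu$ be as in Theorem 3.2, and let $\sigma>0$. Let $\chi:\mathbb R^d\to[0,1]$ and $\zeta:\mathbb R^d\to\mathbb R^d$ be continuous and $L\mathbb Z^d$-periodic, with $\max|\zeta|<1/\sigma$. Put*

$$\mathcal BF(x)=(1-\chi(x))F(x)+\chi(x)\int F\big(x+(c+s)\zeta(x)\big)\,d\nu(s).$$

*For all large $k$ there is an $L\mathbb Z^d$-periodic $(u/\sigma,v/\sigma)$-scheme with properties (i) and (ii) of Theorem 3.2, whose operator $A_k$ satisfies $\Pi A_k\to\Pi\mathcal B$ on $H_d$ as $k\to\infty$.*

*Moreover, a subfamily of its samples forms a $(\gamma_k,a_k)$-scheme with nonnegative measures, with a partition into congruent cubes, and with $\gamma_k+a_k\to0$.*

*Proof.* Divide $\mathbb R^d$ into cubic blocks of side $L/k$. Divide each block into $k^d$ cells of side $L/k^2$. Denote the cells by $Q_j$ and their centers by $y_j$, and let $\beta_j=1_{Q_j}$.

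In the block with center $y$, declare $\lfloor(k^d-1)\chi(y)\rfloor$ cells *active*, making the choice periodically. Let $\chi^{(k)}$ be the indicator function of the union of the active cells. Its average on each block differs from $\chi$ on that block by $o(1)$, uniformly. Hence $\chi^{(k)}\to\chi$ weak-$*$ in $L^\infty$.

For an active cell, put $x_j=y_j+c\zeta(y_j)$, and let $\nu_j$ be the image of $\nu$ under $s\mapsto s\zeta(y_j)$. For an inactive cell, put $x_j=y_j$ and let $\nu_j$ be the unit mass at the origin.

We make two small adjustments. If $c>0$, move the points periodically by less than $1/k$ so that they are distinct. A periodic family of distinct points, finite modulo the period, is separated. If $v>0$, convolve each $\nu_j$ with a smooth even probability density supported in $B_{1/k}(0)$.

Since $\max|\zeta|<1/\sigma$, the result is a $(u/\sigma,v/\sigma)$-scheme for large $k$, and it satisfies (i) and (ii).

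For $F\in H_d$, uniform continuity gives

$$A_kF(x)=(1-\chi^{(k)}(x))F(x)+\chi^{(k)}(x)\int F\big(x+(c+s)\zeta(x)\big)\,d\nu(s)+o(1),$$

uniformly in $x$. Hence $\langle A_kF,G\rangle\to\langle\mathcal BF,G\rangle$ for all $F,G\in H_d$. As $H_d$ is finite-dimensional, this proves the convergence.

For the last assertion, choose one inactive cell in each block. Use the samples of these cells, with the indicator functions of the blocks as the partition. □

*Proof of Theorem 3.2.* Choose $\tau\in(0,1)$ such that

$$\Big|\int e^{\tau(c+s)}d\nu(s)-e^c\int e^sd\nu(s)\Big|<\varepsilon/2,$$

and choose $\kappa'\in(\tau\kappa,\kappa)$. There is a finite linear combination $f_0$ of shifts of the $\phi_i$ with $\|f_0'\|_2>\kappa'\|f_0\|_2$.

For a positive integer $L$, let $H$ be the span of the $L$-periodizations of the functions $\phi_i(\cdot-k)$, $k\in\mathbb Z$. By (G1), it is a finite-dimensional space of Lipschitz functions that is closed under conjugation.

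The periodization of $f_0$ has squared norm $\sum_{n\in\mathbb Z}\langle f_0,f_0(\cdot+nL)\rangle_{L^2(\mathbb R)}$ on $[0,L]$. This tends to $\|f_0\|_2^2$ as $L\to\infty$, because $f_0\in W(L^1)$. The same holds for $f_0'$. We may therefore fix $L$ so that $\kappa_H>\kappa'$.

Apply Proposition 4.3, with $\mu$ the image of $\nu$ under $s\mapsto\tau(c+s)$. The resulting operator is the operator $\mathcal B$ of Lemma 4.7 for $\chi=\chi_d$ and $\zeta=\tau\zeta_d$. The lemma applies because

$$|\zeta|\le\frac{\tau}{\kappa'\sqrt d}<\frac1\sigma.$$

Eigenvalues of matrices depend continuously on the entries. So for large $d$, and then for large $k$, the operator $\Pi A_k$ has an eigenvalue $\lambda$ on $H_d$ within $\varepsilon$ of $e^c\int e^sd\nu$.

It remains to pass from $\Pi$ to $P$. Let $g$ be bounded and $L\mathbb Z^d$-periodic. Then $Pg$ has periodic coefficients, so $Pg\in H_d\subset V_d^\infty$. Applying the second identity in (2.1) to the shifted generators, we see that $Pg$ and $g$ have the same inner product over $\mathbb R^d$ with each of them. All sums here converge absolutely. After periodization, this says that $g-Pg\perp H_d$ on $[0,L]^d$. Thus $Pg=\Pi g$.

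Since $A_k$ maps $H_d$ to bounded periodic functions, $\lambda$ is an eigenvalue of $PA_k$ on $V_d^\infty$. Lemma 4.1 gives $\alpha=\alpha_\infty\ge|\lambda-1|$.

Finally, we prove (iii). The upper estimate follows from the separation of the points and the equivalence of the $L^p$- and $W(L^p)$-norms. For the lower estimate, let $A'$ be the operator of the subfamily in Lemma 4.7. By Theorem 3.1, its rate is less than one when $k$ is large. So $PA'$ is invertible on $V_d^p$, and

$$\|f\|_p\le C\|A'f\|_p\le C'\|(g_j(f))_j\|_{\ell^p}.\qquad\square$$

### 4.3. Proof of Theorem 3.3

*Proof.* Put $\gamma=u/\sigma$ and $a=v/\sigma$. The last term of (3.1) is

$$Me^{u+v}\big(e^{\eta(\gamma+a)(u+v)/\kappa}-1\big),$$

which tends to zero as $d\to\infty$.

For nonnegative measures, $m_l\le a^l$. If they are also even, then $m_l=0$ for odd $l$. If $\|\nu_j\|\le M$, then $m_l\le Ma^l$ for $l\ge1$. Substituting these estimates in (3.1) gives the three upper bounds.

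For the lower bounds, apply Theorem 3.2 with $c=u$ and with $\nu$ equal, in turn, to

$$\delta_v,\qquad \tfrac12(\delta_v+\delta_{-v}),\qquad \tfrac{M+1}2\delta_v-\tfrac{M-1}2\delta_{-v},$$

where $\delta_{\pm v}$ are unit masses. The corresponding values of $\int e^sd\nu$ are $e^v$, $\cosh v$ and $\cosh v+M\sinh v$. Now let $\varepsilon\to0$. □

### 4.4. Proof of Theorem 3.4

*Proof.* For the upper bound we follow [1], keeping track of the moments. If $F\in PW_\Omega$, Plancherel's theorem shows that the tensor $D^kF$ of $k$-th derivatives satisfies $\||D^kF|\|_2\le\sigma^k\|F\|_2$. Taylor's formula, (2.2) and (4.5) give

$$|AF(x)-F(x)|\le\sum_{k\ge1}\frac{n_k}{k!}|D^kF(x)|.$$

This proves (3.1) with $\eta=0$.

For the lower bound, dilate so that $\sigma=\sqrt{d+1}$. Take $L=\pi$ and $H=\operatorname{span}\{e^{ix},e^{-ix}\}$. This is the antiperiodic case of Section 4.2, with $\kappa_H=1$. Choose $\tau$ as in the proof of Theorem 3.2, and take $\kappa'\in(\tau,1)$. Then $\tau/(\kappa'\sqrt d)<1/\sigma$ for large $d$.

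Proposition 4.3 and Lemma 4.7 give a $\pi\mathbb Z^d$-periodic scheme satisfying (i) and (ii), for which $\Pi A$ has an eigenvalue $\lambda$ on $H_d$ within $\varepsilon$ of $e^c\int e^sd\nu$. Property (iii) follows as before, since the norms of $L^2$ and $W(L^2)$ are also equivalent on $PW_\Omega$. We must show that $\lambda$ belongs to the spectrum of $PA$ on $PW_\Omega$.

By (3.4), the points of $\{-1,1\}^d$ are interior to $\Omega$. Every other point with odd integer coordinates has norm at least $\sqrt{d+8}>\sigma$. So there is a ball $D$ about the origin, of radius less than one, such that

$$\big(\xi+(2\mathbb Z+1)^d\big)\cap\Omega=\xi+\{-1,1\}^d\qquad(\xi\in D).\tag{4.11}$$

By (2.2), the operator $A$ multiplies $e^{i\xi\cdot x}$ by $p_\xi(x)=\int e^{i\xi\cdot t}d\mu_x(t)$. This function is bounded and $\pi\mathbb Z^d$-periodic in $x$. It is continuous in $\xi$, uniformly in $x$.

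Consider the functions

$$F(x)=\sum_{k\in\{-1,1\}^d}\int_Dh_k(\xi)\,e^{i(k+\xi)\cdot x}\,d\xi,\qquad h=(h_k)\in L^2(D;\mathbb C^{2^d}).$$

Their norms are a fixed multiple of $\|h\|_2$. Expand $p_{k+\xi}$ in its Fourier series and use (4.11). This shows that $PAF$ has the same form, with $h(\xi)$ replaced by $\Gamma(\xi)h(\xi)$, where

$$\Gamma(\xi)_{k'k}=\pi^{-d}\int_{[0,\pi]^d}p_{k+\xi}(x)\,e^{i(k-k')\cdot x}\,dx.$$

The matrix function $\Gamma$ is continuous, and $\Gamma(0)$ is the matrix of $\Pi A$ on $H_d$.

Take $h$ to be a $\lambda$-eigenvector of $\Gamma(0)$ times the indicator function of a ball shrinking to the origin. Then $\|(PA-\lambda)F\|_2/\|F\|_2\to0$, so $\lambda$ is in the spectrum. The analogue of Theorem 3.3 follows as in Section 4.3. □
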